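# A Short Proof of the Strong Identification Condition in Inverse Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the theorem of Kim, Shiragur, Garg and Ermon (2021) that characterizes strong reward identifiability by coverability of the domain graph, and prove each direction in a few lines from the definitions. Sufficiency comes from padding paths with a cycle and subtracting once. Necessity comes from the indicator function of a largest layer. The proof uses no rank computation, no number theory and no structure theory of periodic graphs. With one more step, it lowers the required horizon from $2T_0$ to $2T_0-1$, which is optimal.

## 1. Introduction

Inverse Reinforcement Learning (IRL) tries to recover an agent's reward from its behavior in a Markov Decision Process (MDP). A recovered reward can be interpreted, or reused in a new environment, only to the extent that behavior determines it. Adding a constant to the reward typically changes nothing, so the goal is to determine it up to a constant.

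Kim et al. (2021) divide this problem in two. Behavior should determine the rewards of whole trajectories (weak identifiability), and these should in turn determine the rewards of single state-action pairs (strong identifiability). Their main result, Theorem 2, settles the second part for strongly connected domains. The condition is *coverability*: from some initial pair, all pairs can be reached in one common number of steps. Cao et al. (2021) later treated the entropy-regularized case using a rank criterion, a lemma on additive semigroups of integers, and the cyclic decomposition of irreducible matrices.

In this work, we derive both directions from one operation, placing a cycle in front of a path. The proof covers every objective, stochastic dynamics, several initial states and every horizon $T\ge 2T_0$. It is given in full in Appendix A and relies on no cited result. Appendix B proves the complementary statements, none of which is needed for the main theorem.

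## 2. Preliminaries

We use the setting of Kim et al. (2021). A *domain* $d=(\mathcal X,\mathcal A,P,P_0,\gamma)$ consists of finite state and action sets, a transition kernel, an initial distribution with support $\mathcal X^0$, and a discount $0<\gamma\le1$. A *reward* is a real function on $\mathcal X\times\mathcal A$.

Fix a horizon $T\ge0$. A *trajectory from* $x\in\mathcal X^0$ is a sequence $(x_t,a_t)_{t=0}^T$ with $x_0=x$ and $P(x_{t+1}|x_t,a_t)>0$ for all $t<T$. These are exactly the sequences from $x$ that some policy, for instance the uniform one, generates with positive probability. For a reward $f$ and any sequence $\zeta=(v_0,\dots,v_k)$ of state-action pairs, the *value* of $\zeta$ is

$$f(\zeta)=\sum_{t=0}^k\gamma^t f(v_t).$$

A learning objective $J$ assigns to each reward $r$ the trajectory distribution $p_r$ of its optimal policy. Given a family $R$ of rewards, the *MDP model* is $\mathcal P_{\rm MDP}[R;d,T,J]=\{p_r:r\in R\}$.

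## 3. Identifiability

**Definition 1. (Neutral Rewards)** *A reward $f$ is **neutral** if, for each $x\in\mathcal X^0$, all trajectories from $x$ have the same value. We write $r\cong_\tau\hat r$ if $\hat r-r$ is neutral, and $r\cong_{x,a}\hat r$ if $\hat r-r$ is constant.*

These are the trajectory and state-action equivalences of Kim et al., to whom the next definition is also due.

**Definition 2. (Levels of Identifiability)** *With $r,\hat r$ ranging over $R$, a model is*

- ***proper*** *if $r\cong_\tau\hat r\Rightarrow p_r=p_{\hat r}$;*
- ***weakly identifiable*** *if $r\cong_\tau\hat r\iff p_r=p_{\hat r}$;*
- ***strongly identifiable*** *if $r\cong_{x,a}\hat r\iff p_r=p_{\hat r}$.*

## 4. Weak Identifiability

The main theorem does not depend on the form of $J$, but our examples use the maximum entropy (MaxEnt) objective

$$\mathbb E_\pi\sum_{t=0}^T\big[\gamma^t r(x_t,a_t)-\log\pi_t(a_t|x_t)\big]$$

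over time-dependent policies. Its optimal policy is given by the soft Bellman equations (Ziebart, 2010; Cao et al., 2021, Section 4):

$$\log\pi_t(a|x)=\gamma^t r(x,a)+\sum_{x'}P(x'|x,a)\,U_{t+1}(x')-U_t(x), \tag{1}$$

where $U_{T+1}=0$ and $U_t(x)$ is the constant that normalizes $\pi_t(\cdot|x)$.

For deterministic dynamics, Eq. 1 telescopes to $p_r(\tau)=P_0(x_0)e^{r(\tau)-U_0(x_0)}$. Hence $p_r=p_{\hat r}$ exactly when $\hat r-r$ is neutral, and deterministic MaxEnt models are weakly identifiable (cf. Kim et al., 2021, Theorem 1).

## 5. Strong Identifiability

### 5.1. Domain Graphs

**Definition 3.** *The **domain graph** $G_d$ has vertex set $V=\mathcal X\times\mathcal A$ and an edge $(x,a)\to(x',a')$ whenever $P(x'|x,a)>0$. The vertices in $\mathcal X^0\times\mathcal A$ are **initial**.*

Every vertex has an out-neighbor, and vertices that share a state have the same in-neighbors. A *path* may repeat vertices, and its length is its number of edges. The trajectories from $x$ are thus the paths of length $T$ that start in $\{x\}\times\mathcal A$.

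A *cycle at* $v$ is a path from $v$ to $v$. The graph is *strongly connected* if every vertex has a path to every other. It is *aperiodic* if no integer greater than one divides all cycle lengths.

**Definition 4.** *The **layer** $L_t(v)$ is the set of endpoints of paths of length $t$ from $v$. For $T_0\ge1$, the graph is **$T_0$-coverable** if $L_{T_0}(v)=V$ for some initial vertex $v$. It is **coverable** if this holds for some $T_0$.*

### 5.2. Reduction to Neutral Rewards

The following observation combines Propositions 1 and 2 of Kim et al. We reprove it in Appendix A.

**Proposition 1.** *A proper model is strongly identifiable if and only if it is weakly identifiable and every neutral difference of two rewards in $R$ is constant.*

### 5.3. Conditions for Strong Identification

We now state Theorem 2 of Kim et al. As in their Corollary 3, the first part does not need strong connectivity.

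**Theorem 1. (Strong Identification Condition)** *Let $\mathcal P_{\rm MDP}[R;d,T,J]$ be proper.*

- *(Sufficiency) If the model is weakly identifiable, $G_d$ is $T_0$-coverable and $T\ge2T_0$, then the model is strongly identifiable.*
- *(Necessity) Let $G_d$ be strongly connected and $R$ be the set of all rewards. If the model is strongly identifiable, then it is weakly identifiable and $G_d$ is coverable.*

Intuitively, a cycle lets a trajectory wait at its starting vertex. Waiting one step longer pushes the last vertex past the horizon, and so isolates its reward. Concretely, suppose $L_{T_0}(v)=V$ and take paths of length $T_0$ from $v$ to $w$ and to $w'$. Put one cycle of length $T-T_0$ before each to get trajectories $\tau,\tau'$. Alternatively, drop their last vertices and use a cycle of length $T-T_0+1$ to get $\sigma,\sigma'$. Then for every reward $r$,

$$\gamma^T\big(r(w)-r(w')\big)=\big(r(\tau)-r(\tau')\big)-\gamma^{-1}\big(r(\sigma)-r(\sigma')\big).$$

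So four trajectories determine each reward difference.

For necessity, the point is that two layers that meet lie together inside a third. A largest layer therefore contains every layer that it meets, which makes its indicator neutral. Strong identifiability then forces that layer to be all of $V$.

**Remark 1. (Conventions)** The original statement leaves three conventions implicit. It is false if any one of them is dropped.

- *Necessity needs a rich family $R$.* If $R$ is a singleton, every model is strongly identifiable. Our proof needs only two members of $R$ that differ by a nonzero multiple of one indicator function. Any $R$ with nonempty interior will do.
- *Sufficiency needs $\gamma>0$.* If $\gamma=0$, rewards at non-initial states affect no trajectory's value.
- *Necessity needs finiteness*, although sufficiency does not. Take the deterministic MaxEnt model on $\mathcal X=\mathcal X^0=\mathbb Z$ with moves $-1,0,1$ and $T=1$. Varying the last action and then the first shows that neutral rewards are constant. Yet every layer is finite.

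The theorem can also be phrased through aperiodicity, by a classical fact that is Proposition 3 of Kim et al.

**Proposition 2.** *A strongly connected $G_d$ is coverable if and only if it is aperiodic.*

Together with Theorem 1, this gives their Corollary 2.

**Corollary 1.** *Let $G_d$ be strongly connected and $R$ be the set of all rewards. If $G_d$ is aperiodic, then for all sufficiently large $T$, weak identifiability implies strong identifiability. Otherwise no proper model on $d$ is strongly identifiable, at any horizon.*

### 5.4. The Optimal Horizon

The padding argument also gives the exact threshold in terms of $T_0$.

**Theorem 2. (Optimal Horizon)**

- *(Sufficiency) The first part of Theorem 1 holds for all $T\ge2T_0-1$.*
- *(Tightness) For every $T_0\ge2$, there is a MaxEnt model with horizon $2T_0-2$ and a strongly connected, $T_0$-coverable domain graph that is weakly but not strongly identifiable.*

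## 6. Related Work

Theorem 1 and the notions of domain graph, layer and coverability are due to Kim et al. (2021), whose main text explains the result through the rank of a matrix of visit counts. Their proof is in a supplement that we could not consult, so we cannot compare with it line by line. As we recall it, it shows that covering persists at later times and then argues by induction over layers, using cycles at the covering vertex. We claim no novelty for persistence of covering or for the use of such cycles.

The closest later work is Cao et al. (2021, Section 4). Their necessity proof (Theorem 3) splits into cases according to the greatest common divisor of the return times. If it exceeds one, they quote the cyclic decomposition of irreducible matrices (Seneta, 2006, Theorem 1.3) and perturb the reward on cyclic classes. If it equals one, they apply a semigroup lemma proved from Bézout's identity. We replace both cases, and both auxiliary results, by the single inclusion in Eq. 3. Our largest layer is in fact a cyclic class, but the proof never needs to know this. The return path behind Eq. 3 is borrowed from the textbook proof that paths with the same endpoints have congruent lengths modulo the period.

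For sufficiency, Cao et al. prove a rank criterion and deduce a version of the theorem from it. In the absence of a self-loop, their explicit horizon involves a product of two cycle lengths. Our argument reaches $2T_0$ directly. Their criterion also treats stochastic entropy-regularized models without assuming weak identifiability, which Theorem 1 does not do. Shehab et al. (2024) give further linear algebraic characterizations in that setting.

## 7. Discussion and future work

Padding with a cycle proves both halves of the strong identification condition. In one direction it transfers equality of values from full trajectories to shorter paths, and in the other it merges overlapping layers. Divisibility enters only when coverability is restated as aperiodicity.

Our necessity proof needs a path back to the initial vertex, so it does not characterize graphs with weaker connectivity. We also leave aside the question, raised by Kim et al., of which stochastic models are weakly identifiable.

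## Appendix A. Proof of the Strong Identification Condition

**Proof of Proposition 1.** Constant rewards are neutral and the model is proper, so

$$r\cong_{x,a}\hat r\ \Longrightarrow\ r\cong_\tau\hat r\ \Longrightarrow\ p_r=p_{\hat r}.$$

Strong identifiability says that both arrows reverse. The second reverses exactly when the model is weakly identifiable, and the first exactly when neutral differences are constant. ∎

**Proof of Theorem 1.** Once a vertex $v$ is chosen, we write $L_t$ for $L_t(v)$.

*(Sufficiency)* Let $v$ be initial with $L_{T_0}=V$, and let $f$ be neutral. By Proposition 1, it suffices to show that $f$ is constant.

Since $L_{T_0}=V$ and $T_0\ge1$, every vertex has an in-neighbor, so $L_t=V$ implies $L_{t+1}=V$. In particular, there are cycles at $v$ of every length at least $T_0$.

For $0\le k\le T-T_0$, fix a cycle at $v$ of length $T-k$. Following it by any path $\zeta$ of length $k$ from $v$ gives a trajectory of value $b+\gamma^{T-k}f(\zeta)$, where $b$ depends only on the cycle. Since $f$ is neutral,

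$$\text{all paths of length $k$ from $v$ have the same value } c_k. \tag{2}$$

As $T\ge2T_0$, this applies to $k=T_0$ and $k=T_0-1$. Every vertex $w$ ends a path of length $T_0$ from $v$, and deleting the last vertex of that path gives

$$\gamma^{T_0}f(w)=c_{T_0}-c_{T_0-1}.$$

So $f$ is constant.

*(Necessity)* By Proposition 1, the model is weakly identifiable and every neutral reward is constant. Fix an initial vertex $v$, and let $L_s$ have the largest size among the nonempty sets $L_1,L_2,\dots$

Suppose that $L_t$, with $t\ge1$, meets $L_s$. Take a path from a common vertex back to $v$, say of length $k$. Then there are cycles at $v$ of lengths $t+k$ and $s+k$. Placing the first before paths of length $s$, and the second before paths of length $t$, gives

$$L_s\cup L_t\subseteq L_{s+t+k}. \tag{3}$$

By maximality, $L_t\subseteq L_s$. Hence the indicator $f$ of $L_s$ is constant on each of $L_1,L_2,\dots$

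Let $x\in\mathcal X^0$. By strong connectivity, some $L_m$ with $m\ge1$ contains a vertex of $\{x\}\times\mathcal A$. It then contains all of them, since they have the same in-neighbors. So at time $t$, every trajectory from $x$ lies in $L_{m+t}$, where $f$ is constant. Thus $f$ is neutral, hence constant, and $L_s=V$. ∎

## Appendix B. Proofs of the Complementary Results

**Proof of Proposition 2.** This is the classical argument. A $T_0$-coverable graph has cycles of lengths $T_0$ and $T_0+1$, as shown above, so it is aperiodic.

Conversely, fix an initial vertex $v$. The differences of lengths of cycles at $v$ form a subgroup of $\mathbb Z$. It contains the length of every cycle in $G_d$, because one can travel from $v$ to that cycle and back, with or without going around it. By aperiodicity the subgroup is $\mathbb Z$, so there are cycles at $v$ of some lengths $m$ and $m+1$.

Let $N=|V|$. Concatenating $N$ of these cycles gives every length $N(m+1)-t$ with $0\le t\le N$. Hence $L_{N(m+1)}\supseteq L_0\cup\dots\cup L_N=V$. ∎

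**Proof of Theorem 2.** Write $n=T_0$.

*(Sufficiency)* Let $v$ be initial with $L_n=V$, and let $f$ be neutral. Eq. 2 was derived without the assumption $T\ge 2T_0$, and holds for $k=T-n$. Since $k+1\ge n$, we have $L_{k+1}=V$. So any path $\zeta$ of length $n-1$, wherever it starts, is the final segment of a trajectory beginning at $v$. That trajectory has value $c_k+\gamma^{k+1}f(\zeta)$. Hence all paths of length $n-1$ have one value $c$.

For any $w$, evaluate a path of length $n$ from $v$ to $w$ by splitting off either its last or its first vertex:

$$c+\gamma^nf(w)=f(v)+\gamma c.$$

Thus $f$ is constant, and Proposition 1 applies.

*(Tightness)* Let $\gamma=1$, $T=2n-2$, and let $R$ be the set of all rewards. The states are $0,1,\dots,2n-3$ and a single initial state $\star$. Their successor sets are

$$S(\star)=\{n-2,\dots,2n-3\},\qquad S(0)=\{\star\}\cup\{n-1,\dots,2n-3\},\qquad S(i)=\{i-1\}\quad(i\ge1).$$

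There are $n+1$ actions. At each state $x$, the first $n$ are deterministic and together reach exactly $S(x)$. The last action, $a^*$, moves to a uniformly random element of $S(x)$.

From $(\star,a^*)$, the states reachable at time $n-1$ are $0,\dots,n-1$, so all states are reachable at time $n$. Every state leads to $0$ and then to $\star$. The graph is therefore $n$-coverable and strongly connected.

Every trajectory first visits $0$ at a time between $n-1$ and $2n-2$, and a return to $0$ takes at least $n$ steps. So it visits $0$ exactly once, and the indicator of $\{0\}\times\mathcal A$ is neutral but not constant. The model is proper, because adding a neutral reward shifts the objective by a constant. By Proposition 1, it is not strongly identifiable.

It remains to check weak identifiability. Suppose $p_r=p_{\hat r}$, and put $f=\hat r-r$ and $W_t=\hat U_t-U_t$. The two optimal policies have full support, so they agree at every state $x$ reachable at time $t$. At such a state, Eq. 1 gives

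$$f(x,a)=W_t(x)-\sum_{x'}P(x'|x,a)\,W_{t+1}(x').$$

All states are reachable at time $T\ge n$, and $W_{T+1}=0$, so $f(x,a)$ does not depend on $a$. The deterministic actions then give $f(x,a)=W_t(x)-W_{t+1}(x')$ for every action $a$ and every $x'\in S(x)$. Summing along any trajectory gives $f(\tau)=W_0(\star)$, so $f$ is neutral. ∎
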